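# Simplifying the Prioritization of Defaults Without New Symbols: A Quadratic-versus-Exponential Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Grosof transformed prioritized propositional defaults into parallel ones, and suggested that one might instead transform them only into a *simpler* prioritization, such as a layered one. We ask which simpler prioritizations keep the conciseness of arbitrary ones. Like his, the transforms we study treat the default formulas opaquely, add no symbols, and preserve the preference pre-order. Cost is the worst-case number of output defaults for $n$ input defaults.

We prove a dichotomy for all classes of prioritizations closed under deleting defaults. If the class contains every *columnar* order (disjoint union of chains), then $(1/4+o(1))n^2$ defaults suffice. This is exact for columnar output. If the class omits even one columnar order, then the transform is exponential or impossible.

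For classes defined by forbidding columnar suborders, we also find the exponent. If the fewest links in a forbidden order is $e\ge1$, the cost is $2^{n/e+O(\log n)}$. In particular, interval orders and semiorders cost $2^{n/2+O(\log n)}$. On some inputs, layered output saves at most one of the $2^{n-1}$ defaults that Grosof's transform produces.

The upper bounds come with algorithms. We also show that the ban on new symbols is essential.

## 1 INTRODUCTION

**WHY THE SHAPE OF A PRIORITIZATION MATTERS:**
Priorities in circumscription were at first arranged in layers [McCarthy, 1986] [Lifschitz, 1985]. Grosof [1991] generalized them to partial orders, since specificity in inheritance typically produces several chains of defaults with no precedence between the chains. Restricted shapes nevertheless remain common. The inference algorithm of [Baker and Ginsberg, 1989] takes layered priorities. Prioritized skyline queries build theirs by series and parallel composition [Mindolin and Chomicki, 2011]. The related preference formalism of [Santhanam et al., 2011] uses interval orders.

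If the defaults are held fixed, each such restriction loses expressive power. Matters change when the defaults may be rewritten. Grosof [1995] showed that propositional priorities can then be removed altogether, by a transform that is exponential in the worst case. In section 7.2 of that paper he suggests removing them only in part, for instance to obtain layered output. He does not estimate what that would cost.

**PROBLEM ADDRESSED:**
*Which restrictions on the shape of a prioritization can be imposed cheaply, and how costly are the others?*

The answer turns on the columnar orders, the shape that Grosof associated with inheritance. Columns express every prioritization with quadratically many defaults. Conversely, any concise representation of long columns must itself contain long columns, however its formulas are chosen. Theorem 6 makes both statements quantitative.

## 2 PRELIMINARY DEFINITIONS

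A *prioritization*, or *order*, is a finite strict partial order $R$, which we identify with its set of indices. We write $j>i$ when $j$ has higher priority than $i$. Let
$$U(i)=\{j:j>i\},\qquad {\uparrow}i=U(i)\cup\{i\}.$$
Subsets carry the induced order. A *chain* is a totally ordered subset. The *height* of a set is the size of its largest chain. Logarithms are to base 2.

Let $E=(E_i)_{i\in R}$ be a tuple of closed default formulas. Each model has a *pattern* $x\in\{0,1\}^R$, recording which defaults it satisfies. Call $i$ a **witness for $x$ against $y$** if
$$x|_{U(i)}=y|_{U(i)},\qquad x_i=1,\qquad y_i=0.$$
Write $x\preceq_R y$ if there is no such witness. Equivalently, $y$ has a 1 at every maximal index where the patterns differ. This is a partial order on patterns, with strict part $\prec_R$. On models it induces the prioritized default pre-order $(E;R)$ of [Grosof, 1991].

Given a base $B$ and fixtures $F$, the circumscription $PDC(B;E;R;\mathit{fix}\ F)$ discards a model of $B$ exactly when another model of $B$, agreeing with it on $F$, is strictly better.

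For $X\subseteq R$, let $c(X)$ be the number of chains in $X$, the empty one included. Then $c(X)\le2^{|X|}$. If $X$ has height at most $g$, then also $c(X)\le(|X|+1)^g$.

For $j\in X$, let $\omega_X(j)$ count the chains in $X$ with top $j$. Thus
$$\omega_X(j)=1+\sum_{k\in X,\ k<j}\omega_X(k).\tag{1}$$
The **score** of a pattern on $X$ is
$$\rho_X(x)=\sum_{j\in X}\omega_X(j)\,x_j\ \in\ \{0,\dots,c(X)-1\}.$$
This is the familiar device of letting each criterion outweigh all those beneath it.

**Lemma 1 (Restrictions and Scores)**

(a) Suppose $x\preceq y$, and $x,y$ agree at every index outside $X$ that is above some member of $X$. Then $x|_X\preceq y|_X$. In particular, restriction to an upward closed set preserves $\preceq$.

(b) If $x|_X\prec y|_X$, then $\rho_X(x)<\rho_X(y)$.

**Proof**: For (a), a witness within $X$ would be a witness within $R$.

For (b), consider the indices of $X$ where the patterns differ. Each maximal one, $j$, contributes $\omega_X(j)$ to $\rho_X(y)-\rho_X(x)$. Every other one lies below some maximal one. By (1), the gains exceed the possible losses. □

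## 3 REPRESENTING ONE PRIORITIZATION IN ANOTHER

**Definition 2 (Simulation and Cost)**

An order $S$ **simulates** $R$ if there is a map $f:\{0,1\}^R\to\{0,1\}^S$ such that, for all $x,y$,
$$x\preceq_R y\iff f(x)\preceq_S f(y).$$
For a class $\mathcal C$ of orders, $\mathrm{cost}_{\mathcal C}(n)$ is the least $m$ such that every order with at most $n$ elements is simulated by a member of $\mathcal C$ with at most $m$ elements. It is $\infty$ if there is no such $m$.

A simulation turns defaults $E$ into defaults $W_s=f_s(E)$, which are Boolean combinations of the $E_i$. The pre-orders $(E;R)$ and $(W;S)$ coincide. Hence, for every base and all fixtures,
$$PDC(B;E;R;\mathit{fix}\ F)\equiv PDC(B;W;S;\mathit{fix}\ F).$$
Grosof's transform is a simulation by $\sum_i2^{|U(i)|}$ parallel defaults. Definition 2 puts no limit on the size or form of the formulas $W_s$.

One might ask only that the conclusions be preserved. That is almost the same requirement.

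**Observation 3 (Preserving Conclusions Suffices)**

Let the $E_i$ be distinct propositional letters, and let the $W_s$ be formulas in those letters. Suppose $PDC(B;E;R)\equiv PDC(B;W;S)$ for every base $B$. Then $W$ defines a simulation, except possibly when $R$ consists of two incomparable elements with all other elements above both.

**Proof**: Let $f$ be the map defined by $W$. Bases with exactly two models show that $x\prec y$ if and only if $f(x)\prec f(y)$. It remains to show that $f$ is injective.

Suppose $f(x)=f(y)$ with $x\ne y$. Then $x$ and $y$ are incomparable, and have the same strict predecessors and successors. Let $i$ be a witness for $x$ against $y$, and let $k\notin{\uparrow}i$. If $x_k=1$, clearing that bit gives a predecessor of $x$ that is not a predecessor of $y$. So $x_k=0$. Dually, $y_k=1$.

Thus $i$ is the only index with values $(1,0)$, and the indices with values $(0,1)$ are exactly those outside ${\uparrow}i$. Apply the same argument to a witness $j$ for $y$ against $x$. We get $R\setminus{\uparrow}i=\{j\}$ and $R\setminus{\uparrow}j=\{i\}$, which is the stated exception. □

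An order *contains* $P$ if it has an induced suborder isomorphic to $P$. A class is **hereditary** if it includes every order contained in one of its members.

The **columnar** order $C(h_1,\dots,h_w)$ consists of $w$ chains, of sizes $h_j\ge1$, with no priorities between different chains. It has $\sum_j(h_j-1)$ **links**.

Many standard classes are defined by forbidding columnar orders. The layered orders are those not containing $C(2,1)$. Interval orders forbid $C(2,2)$ [Fishburn, 1970]. Semiorders forbid both $C(2,2)$ and $C(3,1)$ [Scott and Suppes, 1958].

## 4 TRANSFORM SIZE RESULTS, GENERAL CASE

Two examples show the behaviors that the main theorem separates. In them, numerals stand for default formulas.

**Example 4 (A Zigzag Becomes Two Columns)**

Let $1>3$, $2>3$ and $2>4$. An equivalent columnar representation has five defaults, in the two columns
$$1>2>3\qquad\text{and}\qquad 2>4.$$
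Each column respects the original priorities. Each original default occurs once with exactly its original superiors above it.

**Example 5 (A Column of Four Beside One Default)**

Let $1>2>3>4$, with $5$ unrelated. Grosof's transform produces 16 parallel defaults. By Theorem 8 below, layered output needs at least 15.

Seven suffice with a semiorder. Put each of
$$1\vee2,\quad 1,\quad 1\wedge2$$
above each of
$$3\vee4,\quad 3,\quad 3\wedge4,$$
and leave $5$ unrelated. Each triple records the score of one half of the column.

**Theorem 6 (Dichotomy and Exponents)**

Let $\mathcal C$ be a hereditary class of orders.

(a) If $\mathcal C$ includes every columnar order, then
$$\mathrm{cost}_{\mathcal C}(n)\le n^2/4+O\big(n^{3/2}\sqrt{\log n}\big).$$

(b) Otherwise, take a columnar order outside $\mathcal C$ with the fewest links. Say it has $e$ links and $w$ columns, and let $n\ge w+e$. If $e=0$, then $\mathrm{cost}_{\mathcal C}(n)=\infty$. If $e\ge1$, then
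$$\mathrm{cost}_{\mathcal C}(n)\ge2^{\lfloor(n-w)/e\rfloor}.$$

(c) In case (b), suppose that $e\ge1$ and that $\mathcal C$ is defined by forbidding a set of columnar orders. Then
$$\mathrm{cost}_{\mathcal C}(n)\le4(n+1)^e\,2^{n/e}.$$

**Proof Overview:** Part (b) is proved in subsection 4.1, and part (c) in subsection 4.2. Part (a) follows from Theorem 13 in section 6.

### 4.1 COLUMNS FORCE COLUMNS

**Lemma 7 (Two Witnesses)**

In an order $S$, let $s$ be a witness for $\alpha$ against $\beta$, and $s'$ a witness for $\alpha'$ against $\beta'$. Suppose $\alpha\preceq\beta'$.

(a) If $s=s'$, then $\alpha|_{U(s)}\prec\alpha'|_{U(s)}$.

(b) If $\alpha'\preceq\beta$, then all four patterns agree on $U(s)\cap U(s')$, and $s,s'$ are distinct and incomparable.

**Proof**: For (a), Lemma 1(a) gives $\alpha|_{U(s)}\preceq\beta'|_{U(s)}=\alpha'|_{U(s)}$. Equality would make $s$ a witness for $\alpha$ against $\beta'$.

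For (b), the set $N=U(s)\cap U(s')$ is upward closed. Hence
$$\alpha|_N\preceq\beta'|_N=\alpha'|_N\preceq\beta|_N=\alpha|_N,$$
and all four restrictions are equal.

Suppose $s\ge s'$, so that $N=U(s)$. From $\alpha\preceq\beta'$ and $\alpha_s=1$ we get $\beta'_s=1$. From $\alpha'\preceq\beta$ and $\beta_s=0$ we get $\alpha'_s=0$. But $\alpha'_s\ge\beta'_s$, because $s\in{\uparrow}s'$ and $s'$ is a witness for $\alpha'$ against $\beta'$. This is a contradiction. The case $s'\ge s$ is symmetric. □

**Theorem 8 (Columns Survive Every Simulation)**

Suppose an order $S$ with $m$ elements simulates $C(n_1,\dots,n_w)$. Then $S$ contains a columnar order $C(g_1,\dots,g_w)$ with
$$m^{g_j}\ge2^{n_j}-1\qquad\text{for every }j.$$

**Proof**: Let $M_j=2^{n_j}-1$. Read each input column as a binary number, highest priority first. The input patterns become the vectors of $\prod_j\{0,\dots,M_j\}$, ordered componentwise.

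For $1\le t\le M_j$, define two vectors:

- $a_{jt}$ has $t$ in coordinate $j$, and 0 elsewhere;
- $b_{jt}$ has $t-1$ in coordinate $j$, and $M_k$ in every other coordinate $k$.

Then
$$a_{jt}\preceq b_{kt'}\iff j\ne k\ \text{ or }\ t<t'.\tag{2}$$
Let $\alpha_{jt}$ and $\beta_{jt}$ be their images under the simulation.

By (2), each $\alpha_{jt}$ has a witness against $\beta_{jt}$. For each $j$, the pigeonhole principle gives an element $s_j\in S$ that is such a witness for all $t$ in a set $I_j$ with $|I_j|\ge M_j/m$.

Let $j\ne k$, and fix some $t'\in I_k$. By (2), Lemma 7(b) applies to the pairs indexed by $(j,t)$ and $(k,t')$, for every $t\in I_j$. So $s_j$ and $s_k$ are distinct and incomparable. Also, all the $\alpha_{jt}$ with $t\in I_j$ agree on $U(s_j)\cap U(s_k)$, since each agrees there with $\alpha_{kt'}$.

Within $U(s_j)$, these patterns can therefore differ only on
$$D_j=U(s_j)\setminus\bigcup_{k\ne j}U(s_k).$$
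By (2) and Lemma 7(a), their restrictions to $U(s_j)$ increase strictly with $t\in I_j$. So do their restrictions to $D_j$. By Lemma 1(b), their scores on $D_j$ are distinct, whence $|I_j|\le c(D_j)$.

Let $g_j-1\ge0$ be the height of $D_j$. Since $s_j\notin D_j$, we have $|D_j|+1\le m$. Therefore
$$M_j\le m\,|I_j|\le m\,c(D_j)\le m^{g_j}.$$

Finally, the set
$$D_j\cup\{s_j\}={\uparrow}s_j\setminus\bigcup_{k\ne j}{\uparrow}s_k$$
has a chain of size $g_j$. Anything at or above a member of the $j$th such set lies in ${\uparrow}s_j$, and so lies in none of the other sets. The $w$ chains are thus disjoint and mutually incomparable. □

**Proof of Theorem 6(b)**: Let the omitted order be $P=C(h_1,\dots,h_w)$. No member of $\mathcal C$ contains $P$. If $e=0$, Theorem 8 shows that every order simulating $P$ contains $P$, so the cost is infinite.

If $e\ge1$, put $d=\lfloor(n-w)/e\rfloor$ and $n_j=1+d(h_j-1)$. The order $C(n_1,\dots,n_w)$ has $w+de\le n$ elements. Suppose $S\in\mathcal C$ simulates it with $m$ elements. Since $S$ does not contain $P$, some $j$ in Theorem 8 has $1\le g_j\le h_j-1$. Then
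$$m^{h_j-1}\ge2^{n_j}-1\ge2^{d(h_j-1)},$$
so $m\ge2^d$. □

**Remarks:**

A layered order that simulates $C(n-1,1)$ must have $g_1=1$ in Theorem 8. It thus has at least $2^{n-1}-1$ elements. Grosof's transform uses $2^{n-1}$ on this input.

The hard inputs for $e\ge1$ are not among the exceptions in Observation 3. The exponential bounds therefore hold even if one asks only for the same conclusions from every base.

### 4.2 A TRANSFORM THAT MEETS THE BOUND

For a single column, Example 5 suggests what to do: cut it into $e$ pieces, and encode each piece by its score. In a general order, different defaults have overlapping sets of superiors, and one choice of cuts must serve them all. We first give a transform that is correct for any choice. We then show how to choose well.

**Definition 9 (Staged Transform)**

Let $e\ge1$. Let $K_1,\dots,K_{e-1}$ be chains of $R$, possibly empty, and put $K_e=R$. For $1\le k\le e$ and $v\in R$, let
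$$V_k(v)=\bigcup\{{\uparrow}u:\ u>v,\ u\in K_l\text{ for some }l<k\},$$
$$X_k(v)={\uparrow}v\setminus V_k(v).$$
Note that $v$ is the least element of $X_k(v)$.

For each *stage* $k$ and each $v\in K_k$, the output has a **block** $(k,v)$. The block consists of the defaults $(k,v,t)$, for $1\le t<c(X_k(v))$, with formulas
$$\rho_{X_k(v)}(E)\ge t.$$
The output order $S$ is given by
$$(l,u,t')>(k,v,t)\iff l<k\ \text{ and }\ u>v.$$

**Theorem 10 (Staged Transform, Equivalence and Shape)**

For any choice of the chains, $S$ simulates $R$. Moreover, $S$ contains no columnar order with $e$ or more links.

**Proof**: Let $f$ be the map on patterns. Two images $f(x),f(y)$ agree on a block exactly when $x,y$ have the same score for that block.

*Preferences are preserved.* Let $x\preceq y$. We prove the following by induction on $k$. If $f(x)$ and $f(y)$ agree on all blocks above the block $(k,v)$, then
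$$\rho_{X_k(v)}(x)\le\rho_{X_k(v)}(y),$$
with equality only if $x,y$ agree on ${\uparrow}v$.

Take any $u>v$ with $u\in K_l$ and $l<k$. The images agree on the block $(l,u)$ and on every block above it. By induction, $x,y$ agree on ${\uparrow}u$. Hence they agree on $V_k(v)$, which is empty when $k=1$. Lemma 1, applied to $X_k(v)$, completes the induction.

It follows that no default $(k,v,t)$ is a witness for $f(x)$ against $f(y)$.

*No preferences are added.* Let $i$ be a witness for $x$ against $y$. The blocks above $(e,i)$ depend only on $U(i)$, so the images agree on them. Put $t=\rho_{X_e(i)}(x)$. Then $\rho_{X_e(i)}(y)=t-1$. So $(e,i,t)$ is a witness for $f(x)$ against $f(y)$.

*Shape.* A columnar suborder with at least $e$ links has at least $e$ elements that are not bottoms of columns. None of these is in stage $e$. So two of them, $(k,u,t)$ and $(k,u',t')$, share a stage $k<e$. They are incomparable, and hence lie in different columns.

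Since $K_k$ is a chain, we may assume $u\ge u'$. Then everything below $(k,u',t')$ is also below $(k,u,t)$. This gives a priority between the two columns, a contradiction. □

**Lemma 11 (Choosing a Chain)**

Let $Y\subseteq R$, and let $\mathcal Z$ be a family of at most $Q$ subsets of $R$, where $Q\ge1$. There is a chain $K\subseteq Y$ such that every $Z\in\mathcal Z$ disjoint from $K$ satisfies
$$c(Y\setminus Z)\ge c(Y)/Q.$$

**Proof**: Call $Z\in\mathcal Z$ *heavy* if $c(Y\setminus Z)<c(Y)/Q$. Exactly $c(Y\setminus Z)$ chains of $Y$ miss $Z$. So fewer than $c(Y)$ chains miss some heavy set. Any remaining chain will do. □

**Theorem 12 (Staged Transform, Size)**

If $R$ has $n$ elements, the chains in Definition 9 can be chosen so that
$$|S|\le4(n+1)^e\,2^{n/e}.$$

**Proof**: Put
$$q=2(n+1)^{e-1}2^{n/e},\qquad Q_k=(n+1)^{2(e-k)}.$$
Call a set a *gap* if it has the form $U(v)$ or $U(v)\setminus{\uparrow}u$, with $u,v\in R$. There are at most $(n+1)^2$ gaps. Let $\mathcal Z_k$ be the family of unions of $e-k$ gaps, repetitions allowed. Then $|\mathcal Z_k|\le Q_k$.

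Proceed through the stages $k=1,\dots,e$. The sets $X_k(v)$ depend only on chains already chosen. If $c(X_k(v))\le q$ for every $v\in R$, stop, and leave the remaining chains empty.

Otherwise, let $v_k$ be maximal in $R$ subject to $c(X_k(v_k))>q$. Put $Y_k=X_k(v_k)\setminus\{v_k\}$. Removing a least element halves the number of chains, so
$$c(Y_k)>q/2.\tag{3}$$
If $k<e$, choose $K_k\subseteq Y_k$ by Lemma 11, using $\mathcal Z_k$ and $Q_k$. By the maximality of $v_k$, every $u\in K_k$ has $c(X_k(u))\le q$.

Whenever $k<l$ and $Y_l$ is defined, some gap $G_{kl}$ includes $Y_l$ and misses $K_k$. If $K_k$ misses $U(v_l)$, take $G_{kl}=U(v_l)$. Otherwise take $G_{kl}=U(v_l)\setminus{\uparrow}u$, where $u$ is the lowest member of $K_k\cap U(v_l)$. In particular, the chains $K_1,\dots,K_{e-1}$ are pairwise disjoint.

We claim that the procedure stops at some stage $k\le e$. Suppose not, so that $Y_1,\dots,Y_e$ are all defined. Put $Z_k=\bigcup_{l>k}G_{kl}$, with $Z_e=\emptyset$. For $k<e$, the set $Z_k$ belongs to $\mathcal Z_k$ and misses $K_k$. Hence
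$$c(Y_k)\le Q_k\,c(Y_k\setminus Z_k)\le Q_k\,2^{|Y_k\setminus Z_k|},$$
and this holds trivially for $k=e$ as well.

The sets $Y_k\setminus Z_k$ are pairwise disjoint, because $Z_k$ includes every later $Y_l$. Multiplying the inequalities and using (3), we obtain
$$(q/2)^e<\prod_{k=1}^e c(Y_k)\le2^n\prod_{k=1}^eQ_k=2^n(n+1)^{e(e-1)}=(q/2)^e.$$
This contradiction proves the claim.

If the procedure stops at stage $k$, then $X_e(v)=X_k(v)$ for all $v$. So every block, including those of stage $e$, has fewer than $q$ defaults. There are $n$ blocks in stage $e$, and at most $n$ in all the other stages together. Thus $|S|\le2nq\le4(n+1)^e2^{n/e}$. □

**Proof of Theorem 6(c)**: Every forbidden order has at least $e$ links. By Theorem 10, the staged transform contains none of them, so its output is in $\mathcal C$. Theorem 12 bounds its size. □

## 5 ALGORITHM TO IMPLEMENT THE STAGED TRANSFORM

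Recurrence (1) computes any $c(X)$ in polynomial time. The test $c(X)>q$ becomes an integer comparison after taking $e$th powers. So the only non-constructive step in Theorem 12 is Lemma 11. We carry it out by the standard method of conditional expectations.

Let $\nu(I,O)$ count the chains of $Y$ that include $I$ and miss $O$. It is 0 if $I$ is not a chain or meets $O$. Otherwise it is $c(Y')$, where $Y'$ consists of the elements of $Y\setminus(I\cup O)$ comparable with every member of $I$.

1. List the heavy sets $Z$.
2. Set $I=O=\emptyset$. Then
$$\sum_{Z\text{ heavy}}\nu(I,O\cup Z)<\nu(I,O).\tag{4}$$
3. Add each element of $Y$ in turn to $I$ or to $O$, so that (4) stays true. One choice works, since each side of (4) is the sum of its values under the two choices.
4. Return $K=I$.

At the end, the right side of (4) is 1 and the left side is 0. So $K$ is a chain that meets every heavy set.

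**Computational Complexity of the Staged Transform:**
For fixed $e$, the chains are found in time polynomial in $n$. Each output default compares a sum of at most $n$ integers, of at most $n$ bits each, with a constant. Logarithmic-depth addition and comparison give this a polynomial-size formula, constructible in polynomial time [Wegener, 1987]. The formulas, and the priorities between blocks, can thus be written in time $n^{O(1)}2^{n/e}$, counting each $E_i$ as one symbol.

## 6 SPECIAL CASE: COLUMNS AND SINGLE INHERITANCE

Any order can be unfolded into columns by giving each $i$ a column that lists ${\uparrow}i$ from the top down. Grosof's transform starts from these same lists. Unfolding takes up to $n(n+1)/2$ defaults. Asymptotically, the best possible is half of that.

**Theorem 13 (Transform to Columns)**

Every order with $n$ elements is simulated by a columnar order with at most $n^2/4+O(n^{3/2}\sqrt{\log n})$ elements.

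**Proof**: Let $L=\lceil\sqrt{n/\log(n+1)}\,\rceil$. Remove disjoint chains of size $L$ from $R$ for as long as possible. The remainder $Y$ has height at most $L-1$. We build two kinds of columns.

For a removed chain $v_1>\dots>v_L$, consider the nested, upward closed sets
$$\emptyset\subseteq U(v_1)\subset{\uparrow}v_1\subseteq U(v_2)\subset\dots\subset{\uparrow}v_L\subseteq R.$$
List their successive differences, each from the top down. This gives a column of all $n$ input defaults. It respects $R$, and each $v_j$ is preceded by exactly $U(v_j)$.

For each $i\in Y$, form a column from the $\lceil\log c({\uparrow}i)\rceil$ binary digits of $\rho_{{\uparrow}i}$, most significant first.

Read every column as a binary number. Suppose $x\prec y$. In a column of the first kind, the earliest difference is a maximal difference in $R$, so it favors $y$. In a column of the second kind, the number does not decrease, by Lemma 1.

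Conversely, suppose $i$ is a witness for $x$ against $y$. Then the column built for $i$, or for the removed chain through $i$, has a larger number at $x$ than at $y$. So we have a simulation.

Columns of the first kind have at most $n^2/L$ defaults in all. With $p=|Y|$, we have
$$c({\uparrow}i)\le c(R)\le2^{n-p}(n+1)^{L-1}.$$
So the total is at most
$$n^2/L+p(n-p)+nL\log(n+1).$$
Since $p(n-p)\le n^2/4$, the bound follows. □

This transform runs in polynomial time, with formulas for the digits built as in section 5.

Call an order **taxonomic** if the elements below any one element form a chain. Specificity has this shape in a single-inheritance hierarchy with one default per class. Every columnar order is taxonomic.

**Theorem 14 (The Constant 1/4 Is Exact)**

For columnar output, and also for taxonomic output, the cost is $(1/4+o(1))n^2$.

**Proof**: By Theorem 13, it suffices to prove the lower bound for taxonomic output.

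Let $R$ consist of a chain of $k=\lfloor n/2\rfloor$ elements, all above $r=n-k$ mutually incomparable elements. A pattern is a pair $(u,A)$, with $0\le u<2^k$ and $A\subseteq\{1,\dots,r\}$. We have $(u,A)\preceq(u',A')$ exactly when $u<u'$, or $u=u'$ and $A\subseteq A'$.

Let a taxonomic order $S$ with $m$ elements simulate $R$ by $f$. Put
$$a_{ui}=(u,\{i\}),\qquad b_{ui}=(u,\{1,\dots,r\}\setminus\{i\}).$$
Choose a witness $s(u,i)$ for $f(a_{ui})$ against $f(b_{ui})$.

For $i\ne j$, we have $a_{ui}\preceq b_{uj}$ and $a_{uj}\preceq b_{ui}$. By Lemma 7(b), the $r$ witnesses for a given $u$ are distinct and pairwise incomparable. Since $S$ is taxonomic, their sets $U(s(u,i))$ are pairwise disjoint.

For $u<u'$, we have $a_{ui}\preceq b_{u'j}$ for all $i,j$. By Lemma 7(a), an element $s$ is chosen for at most $2^{|U(s)|}$ values of $u$. So the elements with $2^{|U(s)|}<2^k/m$ are together chosen for fewer than $2^k$ values of $u$.

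For some $u$, therefore, all $r$ witnesses have $|U(s)|\ge k-\log m$. Disjointness gives
$$m\ge r(k-\log m).$$
Either $m>n^2$, or this yields $m\ge n^2/4-O(n\log n)$. □

## 7 CONSEQUENCES FOR IMPLEMENTATION

### 7.1 FRONT ENDS THAT KEEP THE VOCABULARY

A simulation can serve as a front end to any inference procedure that accepts its output. It is computed once, and stays valid when the base changes. Theorems 6 and 14 give the following costs, for fixed $h$.

| Output accepted | Forbidden columnar orders | Worst-case number of defaults |
|---|---|---|
| layered | $C(2,1)$ | $2^{n+O(\log n)}$ |
| semiorders | $C(2,2)$, $C(3,1)$ | $2^{n/2+O(\log n)}$ |
| interval orders | $C(2,2)$ | $2^{n/2+O(\log n)}$ |
| height at most $h$, for $h\ge1$ | $C(h+1)$ | $2^{n/h+O(\log n)}$ |
| no two unrelated $h$-chains, for $h\ge2$ | $C(h,h)$ | $2^{n/(2h-2)+O(\log n)}$ |
| columnar, or taxonomic | none | $(1/4+o(1))n^2$ |
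| series-parallel | none | at most $(1/4+o(1))n^2$ |

The lower bounds concern logically independent defaults. A transform that exploits known relations among the formulas can do better, as in the inheritance examples of [Grosof, 1995].

### 7.2 FRONT ENDS THAT ADD SYMBOLS

With new fixed letters and one new premise, a single column suffices. The idea is adapted from multi-objective optimization, where one maximizes a scalar objective over the solutions that dominate a reference point [Wendell and Lee, 1977].

**Observation 15 (New Fixed Letters Allow a Total Order)**

Let $T=(T_i)_{i\in R}$ be new propositional letters. Let $H$ state that the pattern of $T$ is $\preceq_R$ the pattern of $E$. Let $R^*$ be a total order extending $R$. Then
$$PDC(B;E;R;\mathit{fix}\ F)\ \equiv\ \exists T.\ PDC(B\wedge H;E;R^*;\mathit{fix}\ F,T).$$

**Proof**: Take a model preferred under $R$, and set $T$ to its pattern $x$. Any competitor on the right has a pattern $y\succeq_R x$. Then $y=x$, so the competitor is not strictly better.

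Conversely, suppose a model with pattern $x$ is beaten under $R$ by one with pattern $y$. Any value of $T$ that satisfies $H$ in the first model satisfies it in the second, by transitivity. Since $x\prec_R y$ implies $x\prec_{R^*}y$, the first model is discarded on the right for every $T$. □

The fixing of $T$ can be replaced by a top layer holding the defaults $T_i$ and $\neg T_i$. The output is then layered and has $3n$ defaults. So layered output, which is exponential in the original vocabulary, takes only linearly many defaults once new symbols are allowed.

## 8 CONTRAST WITH EARLIER APPROACHES

The closest work is [Grosof, 1995]. It supplies the notion of equivalence and the suggestion of partial elimination. Its transform already gives an upper bound for the case $e=1$. It proves no lower bounds, and does not analyze output that keeps some priorities.

Andréka, Ryan and Schobbens [2002] show that every finitary priority operator can be written with two binary operators, one serial and one parallel, if arguments may be repeated. Mindolin and Chomicki [2011] show that a prioritized skyline relation determines its priority graph when the attributes are held fixed. Our lower bounds allow every default to be replaced by arbitrary Boolean combinations of defaults. Theorem 8 identifies structure that survives even that.

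Succinctness comparisons between preference languages appear in [Coste-Marquis et al., 2004] and [Fargier and Mengin, 2021]. Those works compare particular languages, whereas our dichotomy covers every hereditary restriction of one language. A common way to separate such languages is to compare the lengths of their longest improving sequences. That cannot work for layered output, since $m$ totally ordered defaults already rank $2^m$ patterns strictly.

Linear translations of layered circumscription into stable-model formalisms are given in [Oikarinen and Janhunen, 2007] and [Wan et al., 2014]. They change the formalism, so our lower bounds do not apply to them.

Two of our tools come from elsewhere. The pairs $(a_{jt},b_{jt})$ are the critical pairs of dimension theory [Trotter, 1992]. Lemma 11 is the usual union-bound argument for hitting sets, applied to a uniformly random chain.

## 9 SUMMARY; FUTURE WORK

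**SUMMARY:** For opaque transforms without new symbols, a hereditary restriction on priorities has polynomial cost exactly when it permits all columnar orders. When the restriction forbids only columnar orders, the fewest links among them determines the exponent.

**REMAINING QUESTIONS:** Some classes forbid both columnar and non-columnar orders. For these, Theorem 6(b) is a lower bound, and we have not determined the exact rate in general. On the polynomial side, we do not know whether series-parallel output can always be made subquadratic.
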